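\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tridiag}{tridiag}
\DeclareMathOperator{\band}{band}
\DeclareMathOperator{\rd}{rd}
\newcommand{\R}{\mathbb R}
\newcommand{\calO}{\mathcal O}
\newcommand{\calD}{\mathcal D}
\newcommand{\calX}{\mathcal X}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}

\title{The complexity of self-consistent spectral projectors\\ of banded matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the global minimization of the Hartree--Fock energy when the one-particle matrix and the interaction matrix are $n\times n$, $b$-banded, and have bounded entries. Using rational approximation, we show that this nonconvex problem can be solved to additive accuracy $\eps$ in time $2^{\calO(b^2\log^3(n/\eps))}$, with no assumption on the spectrum. If a minimizer has a known relative spectral gap, one of the three logarithms can be replaced by $\log(2/\gap)$. Under the exponential time hypothesis, both exponents are optimal up to an absolute constant factor. This holds for every fixed $b\ge 20$, for $\eps=1/n$, for repulsive interactions, and for gaps from $1/n$ up to an inverse power of $\log n$. Under the same hypothesis, there is no polynomial-time algorithm even for bandwidth $12$ and a certain constant gap.
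\end{abstract}

\section{Introduction}

Let $A,W\in\R^{n\times n}$ be symmetric $b$-banded matrices with entries in $[-1,1]$, where $W$ has zero diagonal. We are concerned with the minimum $E_*$ of
\begin{equation}\label{eq:hf}
E(P)=\tr(AP)+\frac12\sum_{i,j=1}^n W_{ij}\big(P_{ii}P_{jj}-P_{ij}^2\big)
\end{equation}
over all orthogonal projectors $P\in\R^{n\times n}$. This is the Hartree--Fock problem for a chain of fermions with hopping and interactions of finite range; the chemical potential is included in $A$. The gradient of $E$ is the Fock matrix
\[
F(P)=A+\diag\Big(\sum_j W_{ij}P_{jj}\Big)_{i}-W\circ P,
\]
where $\circ$ is the entrywise product. It is again $b$-banded. A minimizer with nonsingular Fock matrix is \emph{self-consistent}: it equals the spectral projector $\Pi_{<0}(F(P))$ belonging to the negative eigenvalues of $F(P)$.

Self-consistent calculations are the main reason for computing spectral projectors of banded matrices; see \cite{BBR,Goedecker}. The cost of one such projector is well understood. Kressner and \v{S}u\v{s}njara~\cite{KS} showed by rational approximation that its off-diagonal blocks have $\eps$-rank $\calO(b\log(2/\gap)\log(1/\eps))$, where $\gap$ is the relative spectral gap, and they derived a fast algorithm that tolerates small gaps. This leaves open how hard it is to find the \emph{right} projector. The energy is not convex, and a self-consistent projector need not minimize it. Methods that sweep along the chain, such as those of Meiburg and Bauer~\cite{MB} and White~\cite{White}, scale linearly in practice but do not guarantee a global minimum.

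Without a restriction on the bandwidth, the Hartree--Fock problem is NP-hard, as shown by Schuch and Verstraete~\cite{SV}; see also \cite{OIWF,WZ}. The known reductions do not produce matrices of fixed bandwidth. For chains, the related problems point in different directions. The best product state of a spin chain, and the best matrix product state of fixed bond dimension, can be found in polynomial time by dynamic programming~\cite{AAI,SC}. The exact ground state can be approximated in polynomial time if the many-body Hamiltonian has a constant gap~\cite{LVV}, while its energy is QMA-hard to estimate in general~\cite{AGIK}. For~\eqref{eq:hf} with fixed $b$ and inverse polynomial accuracy, we know of no earlier subexponential algorithm and no earlier superpolynomial lower bound. The closest result in spirit is the quasi-polynomial algorithm of Bravyi and Gosset~\cite{BG} for impurity models. It also rests on rational approximation, but it requires the interaction to be confined to a bounded number of sites.

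In this paper we determine the complexity of~\eqref{eq:hf}. Logarithms are to base $2$, and ETH denotes the exponential time hypothesis.
\begin{itemize}
\item A projector with $E(P)\le E_*+\eps$ can be computed in time $2^{\calO(b^2\log^3(n/\eps))}$. If some minimizer is known to have relative gap at least $2^{-G}$, where $G\ge1$, time $2^{\calO(b^2G\log^2(n/\eps))}$ suffices (Theorem~\ref{thm:upper}).
\item Under ETH, accuracy $1/n$ requires time $2^{\Omega(b^2G\log^2n)}$. This holds for every fixed $b\ge20$ and every regularly growing $G$ with $100\log\log n\le G\le\log n$. The implied constant is absolute (Theorem~\ref{thm:lower}).
\item Under ETH, accuracy $1/n$ cannot be attained in polynomial time even for $b=12$ and a certain constant gap (Theorem~\ref{thm:insulator}).
\end{itemize}
The lower bounds use only repulsive interactions, $W_{ij}\ge0$. For fixed $b\ge20$ and $\eps=1/n$, the complexity under ETH is therefore $2^{\Theta(\log^3n)}$, and the problem is neither polynomial nor NP-hard.

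The exponent has a simple meaning. It is the rank bound of~\cite{KS}, multiplied by $b$ and by the number of bits of precision. This is the amount of information that two halves of the chain exchange through the projector. Our algorithm enumerates this information at each cut. Our main lower bound shows that a constant fraction of it can be made to carry the clauses of a Boolean formula.

The paper proceeds as follows. Section~\ref{sec:prelim} collects basic facts about~\eqref{eq:hf}, and Section~\ref{sec:upper} presents the algorithm. Section~\ref{sec:spin} shows how classical spins coupled to a banded matrix can be expressed in the form~\eqref{eq:hf}. The lower bounds for small and for constant gaps are proved in Sections~\ref{sec:lower} and~\ref{sec:insulator}.

\section{Self-consistent spectral projectors}\label{sec:prelim}

We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\preceq$ for the semidefinite order. The set of \emph{density matrices} is $\calD=\{P=P^T:0\preceq P\preceq I\}$. For symmetric $H$, the sum of the negative eigenvalues is
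\[
\tr_-(H)=\min_{P\in\calD}\tr(HP).
\]
This function is concave and $1$-Lipschitz in the nuclear norm. The next lemma is Lieb's variational principle~\cite{Lieb}, with the proof of Bach~\cite{Bach}.

\begin{lemma}\label{lem:lieb}
Every $P\in\calD$ can be turned into a projector of no larger energy by changing only its eigenvalues. If all $W_{ij}\ge0$ and $\tr P$ is an integer, the trace can be preserved.
\end{lemma}
\begin{proof}
The quadratic part of $E$ vanishes at $uu^T$. Hence $E$ is affine in each eigenvalue, and the eigenvalues can be moved to $0$ or $1$ one at a time. At $uu^T-vv^T$ the quadratic part equals $-\frac12\sum W_{ij}(u_iv_j-u_jv_i)^2$. If all $W_{ij}\ge0$, then $E$ is concave along this direction, so weight can be moved between two fractional eigenvalues until one of them is $0$ or $1$.
\end{proof}

Thus $E_*=\min_{\calD}E$. By convexity of $\calD$, a minimizer $P$ also minimizes $Q\mapsto\tr(F(P)Q)$ over $\calD$. If $F(P)$ is nonsingular, this gives $P=\Pi_{<0}(F(P))$. We say that an instance $(A,W)$ \emph{has gap at least $g$} if it has a minimizer $P$ such that every eigenvalue of $F(P)$ has modulus at least $g\|F(P)\|_2>0$. This is the relative HOMO--LUMO gap. It is not the many-body gap assumed in~\cite{LVV}.

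\section{Global minimization via rational approximation}\label{sec:upper}

Assume $1\le b<n$, and split the indices into $N=\lceil n/b\rceil$ consecutive blocks of size $b$, the last one possibly smaller. Let $\band(P)$ be the block tridiagonal part of $P$, and let $P_{[i]}$ be the principal submatrix on blocks $i$ and $i+1$. Assigning each term of~\eqref{eq:hf} to one such pair of blocks, we write
\[
E(P)=\sum_{i=1}^{N-1}E_i(P_{[i]}).
\]
For $P,P'\in\calD$ we have
\begin{equation}\label{eq:lip}
|E(P)-E(P')|\le3n^2\max_{i,j}|\band(P-P')_{ij}|.
\end{equation}

\subsection{A rational step function}

Instead of the Zolotarev functions used in~\cite{KS}, we use Newman's construction~\cite{Newman}, whose poles and residues are easy to estimate. For integers $G,M\ge1$, let
\[
p(x)=\prod_{k=0}^{G}(x+2^{-k})^{2M},\qquad r(x)=\frac{p(-x)}{p(x)+p(-x)},\qquad d=2M(G+1).
\]

\begin{lemma}\label{lem:rational}
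On $\R$ we have $0\le r\le1$ and $r(x)+r(-x)=1$. On $[2^{-G},1]$ we have $r\le9^{-M}$. Moreover,
\begin{equation}\label{eq:pf}
r(x)=\frac12+\sum_{j=1}^d\frac{\rho_j}{x-\ii y_j}
\end{equation}
with real $\rho_j,y_j$ that satisfy $|\rho_j|\le3M$ and $2^{-G}/(3M)\le|y_j|\le3M$.
\end{lemma}
\begin{proof}
The first claims follow from $p\ge0$. Each $x\in[2^{-G},1]$ is within a factor $2$ of some $2^{-k}$, so $p(-x)/p(x)\le3^{-2M}$.

For real $y$ we have $p(\ii y)/p(-\ii y)=e^{\ii\theta(y)}$ with $\theta(y)=4M\sum_k\arctan(2^ky)$. The function $\theta$ increases from $-\pi d$ to $\pi d$, so it equals an odd multiple of $\pi$ at exactly $d$ points $y_j$. The $\ii y_j$ are therefore all the poles of $r$. They are simple, with residues $-1/\theta'(y_j)$. The bounds follow from $|\theta(y)|\le8M2^G|y|$, from $\pi d-|\theta(y)|\le8M/|y|$, and from $\theta'(y)\ge4M/(1+y^2)$.
\end{proof}

In particular, $r(H)\in\calD$ for every symmetric $H$. The next lemma shows that, as far as the band is concerned, block tridiagonal $H$ give nearly all of $\calD$. No gap is needed. The quadratic regularization in the proof is familiar from density functional theory~\cite{Kvaal}.

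\begin{lemma}\label{lem:param}
Let $\sigma=2^{-G}+9^{-M}$. For every $P\in\calD$ there is a symmetric block tridiagonal $H$ with $\|H\|_F\le1$ and $\|\band(P-r(H))\|_F\le4n\sigma$.
\end{lemma}
\begin{proof}
Let $\phi(x)=-\int_0^xr$. By Lemma~\ref{lem:rational}, $\phi(x)\ge\max(-x,0)-\sigma$ on $[-1,1]$. On the symmetric block tridiagonal matrices with $\|H\|_F\le1$, consider
\[
\Psi(H)=\tr\phi(H)+\tr(HP)+2n\sigma\|H\|_F^2.
\]
Since $\tr(HP)\ge\tr_-(H)$, we have $\Psi(H)\ge2n\sigma\|H\|_F^2-n\sigma$. This is positive on the unit sphere, while $\Psi(0)=0$. So $\Psi$ has an interior minimizer. There its gradient $\band(P-r(H))+4n\sigma H$ vanishes.
\end{proof}

\subsection{Rounded Schur complements}

It remains to minimize $E(r(H))$. By~\eqref{eq:pf}, this requires only the band of $d$ resolvents of $H$. These can be obtained from the classical two-sided Schur complement recurrence~\cite{Meurant}, which we carry out on a grid.

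Let $\eta$ be a small power of $2$, and let $\rd$ round the real and imaginary part of every entry to the nearest multiple of $\eta$. A \emph{grid matrix} is a real symmetric block tridiagonal matrix $H=(H_{ik})$ with entries in $[-1,1]\cap\eta\mathbb Z$. For a pole $z=\ii y_j$ and $\tilde z=\rd(z)$, define
\begin{equation}\label{eq:schur}
\begin{aligned}
S_1&=H_{11}-\tilde zI,&S_{i+1}&=\rd\big(H_{i+1,i+1}-\tilde zI-H_{i,i+1}^TS_i^{-1}H_{i,i+1}\big),\\
T_N&=H_{NN}-\tilde zI,&T_i&=\rd\big(H_{ii}-\tilde zI-H_{i,i+1}T_{i+1}^{-1}H_{i,i+1}^T\big).
\end{aligned}
\end{equation}
Indicating the pole by a superscript, we set
\begin{equation}\label{eq:window}
\widetilde P_i=\frac12I+\operatorname{Re}\sum_{j=1}^d\rd(\rho_j)
\begin{bmatrix}S_i^{(j)}&H_{i,i+1}\\H_{i,i+1}^T&T_{i+1}^{(j)}\end{bmatrix}^{-1}.
\end{equation}

\begin{lemma}\label{lem:round}
Let $y=\min_j|y_j|$ and $4b\eta\le y$. For every grid matrix, \eqref{eq:schur} and~\eqref{eq:window} are well defined, and all inverses in them have norm at most $2/y$. Moreover,
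\[
\|\widetilde P_i-r(H)_{[i]}\|_2\le d\eta\,(12Mb/y^2+2/y).
\]
\end{lemma}
\begin{proof}
If $\|\Delta\|_2\le2b\eta\le y/2$, every principal submatrix of $H+\Delta-zI$ has an inverse of norm at most $2/y$. The rounding error in a step of~\eqref{eq:schur}, together with $z-\tilde z$, can be viewed as a change of norm at most $2b\eta$ in the diagonal block used in that step. By induction, $S_1,\dots,S_i$ and $T_{i+1},\dots,T_N$ are therefore the exact Schur complements of $H+\Delta-zI$ for a block diagonal $\Delta$ of this size, which depends on $i$ and $j$. The inverses of $S_i$ and $T_{i+1}$ are corner blocks of inverses of principal submatrices. The inverse in~\eqref{eq:window} is $\big((H+\Delta-zI)^{-1}\big)_{[i]}$, which differs from $\big((H-zI)^{-1}\big)_{[i]}$ by at most $4b\eta/y^2$. Summing over $j$ gives the bound.
\end{proof}

\subsection{Overall algorithm}

We now apply dynamic programming over discretized boundary data, as was done for spin chains in~\cite{AAI,SC}. The boundary data at block $i$ form a \emph{state}
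\[
\big(H_{ii},\,S_i^{(1)},T_i^{(1)},\dots,S_i^{(d)},T_i^{(d)}\big).
\]
By Lemma~\ref{lem:round}, the entries of $S_i^{(j)}$ and $T_i^{(j)}$ have modulus at most $3M+3+2b^2/y$.

\begin{algorithm}[ht]
\caption{Global minimization of~\eqref{eq:hf}}\label{alg:dp}
\begin{algorithmic}[1]
\STATE For $i=1,\dots,N$, list all candidate states with entries on the grid and within the above bounds. For $i=1$ and $i=N$, keep those that satisfy the initial conditions in~\eqref{eq:schur}.
\STATE For each grid block $H_{i,i+1}$, join a state at $i$ to a state at $i+1$ if both recurrences in~\eqref{eq:schur} hold for all poles and~\eqref{eq:window} is defined. Give this edge the length $E_i(\widetilde P_i)$.
\STATE Find a shortest directed path from layer $1$ to layer $N$, and read off the grid matrix $H$.
\STATE Convert $r(H)$ into a projector by Lemma~\ref{lem:lieb}.
\end{algorithmic}
\end{algorithm}

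\begin{theorem}\label{thm:upper}
Let $0<\eps\le1/2$ and $L=\lceil\log(n/\eps)\rceil$. A projector $P$ with $E(P)\le E_*+\eps$ can be computed deterministically with
\begin{itemize}
\item[(a)] $2^{\calO(b^2L^3)}$ bit operations, for every instance;
\item[(b)] $2^{\calO(b^2GL^2)}$ bit operations, if an integer $G\ge1$ is given such that the instance has gap at least $2^{-G}$.
\end{itemize}
Only the leading $\calO(L)$ bits of the entries of $A$ and $W$ are read.
\end{theorem}
\begin{proof}
In (b) we may assume $G\le L$, since otherwise (a) is stronger. Take $M=10L$, and in (a) also $G=10L$.

We first find a block tridiagonal $H_*$ with entries in $[-1,1]$ and $E(r(H_*))\le E_*+\eps/4$. In (a), apply Lemma~\ref{lem:param} to a minimizer and use~\eqref{eq:lip}. In (b), take $H_*=F(P)/\|F(P)\|_2$ for the minimizer $P$ with the promised gap; then $\|P-r(H_*)\|_2\le9^{-M}$.

The quantities $n,M,d,1/y,1/\eps$ are all at most $2^{\calO(L)}$. By~\eqref{eq:pf}, so is the Lipschitz constant of $H\mapsto r(H)$. We can thus choose $\eta=2^{-\calO(L)}$ such that rounding $H_*$ to the grid costs at most $\eps/8$ in energy. By Lemma~\ref{lem:round}, we can also ensure
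\[
\Big|\sum_iE_i(\widetilde P_i)-E(r(H))\Big|\le\eps/8
\]
for every grid matrix $H$, even with $A,W$ truncated to $\calO(L)$ bits. The recurrences~\eqref{eq:schur} determine all states from $H$, so the paths in Algorithm~\ref{alg:dp} correspond exactly to the grid matrices. A shortest path therefore gives $E(r(H))\le E_*+5\eps/8$. Since $r(H)\in\calD$, the last step applies. It takes time polynomial in $n$ and $L$, because an eigendecomposition with backward error $2^{-\calO(L)}$ suffices.

A state consists of $\calO(b^2d)=\calO(b^2GL)$ numbers of $\calO(L)$ bits each. The graph thus has size $2^{\calO(b^2GL^2)}$, and it is built and searched in time polynomial in this bound.
\end{proof}

\begin{remark}\label{rem:ext}
(i) If all $W_{ij}\ge0$, part (a) also holds with a prescribed rank $\nu$. Add to each state the rounded running sum of the approximate diagonal entries of $r(H)$, and accept only paths whose total is within a tolerance $2^{-\calO(L)}$ of $\nu$. A convex combination with $0$ or $I$ corrects the trace, and the second part of Lemma~\ref{lem:lieb} applies.

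(ii) An error $\eps$ \emph{per site} can be attained in time $n\,2^{\calO(b^2\log^3(b/\eps))}$, which is linear in $n$. Indeed, deleting the entries of $A$ and $W$ that cross a cut changes $E$ by $\calO(b^2)$ on $\calD$. The chain can therefore be cut into independent pieces of length $\calO(b^2/\eps)$.
\end{remark}

\section{Spins coupled to a banded matrix}\label{sec:spin}

\subsection{The source problem}

ETH states that, for some $c>0$, 3-SAT with $v$ variables cannot be decided deterministically in time $\calO(2^{cv})$. We use the following consequence of the sparsification lemma~\cite{IPZ} and of the linear-size reduction to one-in-three satisfiability~\cite{Schaefer}. Under ETH there is $c_0>0$ such that one cannot decide in time $\calO(2^{c_0m})$ whether a system of $m$ equations
\begin{equation}\label{eq:sat}
z_0\pm z_{j_1}\pm z_{j_2}\pm z_{j_3}=0
\end{equation}
has a solution $z\in\{\pm1\}^{3m+1}$. Indeed, we may assume $z_0=1$ by symmetry, and then~\eqref{eq:sat} says that exactly one of three literals is true.

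\subsection{Spin models}

A \emph{spin model} is a function of \emph{spins} $x_p\in[-1,1]$ of the form
\begin{equation}\label{eq:spin}
\Phi(x)=\sum_{p<q}C_{pq}x_px_q+\sum_p\Big(c_px_p-h_p\sqrt{1-x_p^2}\Big)+\tr_-(H(x)),\qquad H(x)=H_0+\diag(Vx),
\end{equation}
with $H_0$ symmetric and $h_p\ge0$. We call the indices of $H_0$ \emph{sites}. The model has \emph{width $s$} if its sites and spins are arranged in a sequence of \emph{cells} such that
\begin{itemize}
\item each cell has at most $s$ elements, with spins counted twice;
\item $H_0$, $V$ and $C$ couple only elements of equal or adjacent cells.
\end{itemize}
Let $\Lambda\ge1$ bound the sum of the moduli of the coefficients that involve any single site or spin.

As in~\cite{SV,WZ}, we represent a spin by one particle on two orbitals. The point of the next lemma is that a moderate penalty makes this representation exact and preserves the gap.

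\begin{lemma}\label{lem:spin}
Consider a spin model of width $s$ with rational coefficients. Suppose that, for all $x$, half of the eigenvalues of $H(x)$ are at most $-g$ and the others are at least $g>0$. Let $n$ be even and at least the total number of elements. Then one can construct in polynomial time a $2s$-banded instance of order $n$ with all $W_{ij}\ge0$, and numbers $c'=\Omega(1/\Lambda)$ and $c''$, such that
\[
E_*=c'\min\Phi+c''.
\]
The instance has gap $\Omega(g/\Lambda)$, attained by a minimizer of rank $n/2$.
\end{lemma}
\begin{proof}
Give spin $p$ two indices $p^+,p^-$. Let $P_p$ be the corresponding $2\times2$ block of $P$, and let $P_0$ be the block on the sites. If $P_p$ is a projector of rank one, its diagonal entries are $(1\pm x_p)/2$ for some $x_p\in[-1,1]$, and its off-diagonal entry is $\pm\frac12\sqrt{1-x_p^2}$.

We define a functional $E_0$ of the form~\eqref{eq:hf}. For each $C_{pq}$, put an interaction $4|C_{pq}|$ between $p^+$ and $q^{\pm}$, according to the sign of $C_{pq}$. For each $V_{ip}$, put an interaction $2|V_{ip}|$ between $i$ and $p^\pm$, according to the sign of $V_{ip}$. These produce $C_{pq}x_px_q$ and $V_{ip}x_pP_{ii}$ up to affine terms. Put $H_0$ into the site block of $A$, set $A_{p^+p^-}=-h_p$, and adjust the diagonal of $A$ to cancel the unwanted linear terms and to produce $c_px_p$. Then the minimum of $E_0$ over all $P=P_0\oplus\bigoplus_pP_p\in\calD$ with rank-one projectors $P_p$ is $\min\Phi$ plus a known constant. The absolute row sums of both matrices defining $E_0$ are at most some rational $\Lambda'=\Theta(\Lambda)$.

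With $\lambda=12\Lambda'$, let
\[
E(P)=E_0(P)+\lambda\sum_p\big(1-\tr P_p+2\det P_p\big).
\]
Up to a constant, this is again of the form~\eqref{eq:hf} with nonnegative interactions. Take any $P\in\calD$, and let $1-\alpha_p\ge\beta_p$ be the eigenvalues of $P_p$. Since $\alpha_p+\beta_p\le1$,
\[
1-\tr P_p+2\det P_p=\alpha_p+\beta_p-2\alpha_p\beta_p\ge(\alpha_p+\beta_p)/2.
\]
Form $P'=P_0\oplus\bigoplus_pP_p'$, where $P'_p$ projects onto a leading eigenvector of $P_p$. The entries of $P_p$ change by at most $\alpha_p+\beta_p$. For $i\in\{p^+,p^-\}$ and $j$ outside this pair, $P^2\preceq P$ gives $P_{ij}^2\le(P_p-P_p^2)_{ii}\le\alpha_p+\beta_p$. Each of the two indices of spin $p$ thus accounts for a change of at most $\Lambda'(\alpha_p+\beta_p)$ in each of the three kinds of terms in~\eqref{eq:hf}. Hence
\[
|E_0(P)-E_0(P')|\le6\Lambda'\sum_p(\alpha_p+\beta_p),
\]
and so $E(P')\le E(P)$. This proves that $\min E$ is $\min\Phi$ plus a known constant.

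If $x$ minimizes $\Phi$, the corresponding $P$ with $P_0=\Pi_{<0}(H(x))$ minimizes $E$. Its Fock matrix is block diagonal. The site block is $H(x)$, of norm at most $2\Lambda'$. The block of spin $p$ is $\lambda(I-2P_p)$ plus a matrix of norm at most $2\Lambda'$, so its eigenvalues have modulus between $10\Lambda'$ and $14\Lambda'$. The relative gap is therefore at least $g/(14\Lambda')$. Finally, append uncoupled indices with diagonal entries $\lambda$ and $-\lambda$ in equal numbers to reach order $n$, and divide all entries by $24\Lambda'$.
\end{proof}

We will apply the lemma in the following situation, governed by an integer $L$. The size of the model and $\Lambda$ are polynomial in $L$, and $g\ge2^{-\calO(L)}$. The value $\min\Phi$ lies below or above a threshold by at least $2^{-\calO(L)}$, according to whether~\eqref{eq:sat} is solvable. The threshold and the coefficients can be computed to $\calO(L)$ bits in time $2^{\calO(L)}$. Rounding the coefficients to sufficiently many, $\calO(L)$, bits changes $\Phi$ and $H(x)$ negligibly, uniformly in $x$. Lemma~\ref{lem:spin} then gives an instance of order $n=2^{CL}$, with $C$ a constant integer, for which knowing $E_*$ within $1/n$ decides~\eqref{eq:sat}.

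\subsection{Interactions induced by the matrix}

The last term of~\eqref{eq:spin} couples distant spins, by the mechanism known from the RKKY interaction~\cite{RK}. We will design this coupling by perturbation theory, in the spirit of the gadgets of~\cite{KKR}. We use the following standard expansion.

\begin{lemma}\label{lem:pert}
Let $H,Y$ be symmetric of order $n_0$. Suppose that $H$ has no eigenvalue in $(-g,g)$ and that $\|Y\|_2\le g/2$. Then
\[
\tr_-(H+Y)=\tr_-(H)+\tr\big(Y\Pi_{<0}(H)\big)+\frac1{4\pi}\int_\R\tr\big[(Y(H+\ii\omega I)^{-1})^2\big]\,d\omega+\calO\big(n_0\|Y\|_2^3/g^2\big).
\]
\end{lemma}
\begin{proof}
Apply $|a|-|a'|=\frac1\pi\int_\R\ln\big|\frac{a+\ii\omega}{a'+\ii\omega}\big|\,d\omega$ to the eigenvalues. This gives
\[
\tr_-(H+Y)-\tr_-(H)=\frac12\tr Y-\frac1{2\pi}\int_\R\ln\big|\det\big(I+Y(H+\ii\omega I)^{-1}\big)\big|\,d\omega.
\]
Expand the logarithm to second order. The remainder is $\calO(n_0\|Y\|_2^3(g^2+\omega^2)^{-3/2})$.
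\end{proof}

\section{A matching lower bound for small gaps}\label{sec:lower}

Fix an integer $w\ge2$. Let $L$ be large in terms of $w$, and let $G$ be an integer with $100\log L\le G\le L$. The constants in exponents $\calO(L)$ and $\calO(1)$ in this section are absolute. Put
\[
K=\lfloor GL/4\rfloor,\qquad D=13L.
\]
We encode a system~\eqref{eq:sat} with $m\le\binom w2KL$ equations into a spin model of width $2w+6$. The three factors in this capacity come from pairs among $w$ parallel paths, from $K$ poles, and from $L$ digits in each residue.

Divide the equations into groups of at most $L$, indexed by $(u,v,k)$ with $1\le u<v\le w$ and $1\le k\le K$. Add the left-hand sides within each group with weights $1,5,5^2,\dots$. Each left-hand side is an integer in $[-4,4]$, so the sum vanishes only if all its terms do. The system thus becomes
\begin{equation}\label{eq:packed}
y_{uvk}(z):=\sum_ja_{(j,u,v),k}\,z_j=0\qquad\text{for all }u<v\text{ and }k,
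\end{equation}
with integer coefficients $|a_{\alpha,k}|\le5^L$. Here and below, $\alpha=(j,u,v)$.

\subsection{Encoding integers in rational functions}

For real rational functions, scalar or matrix valued, that vanish at infinity and have all poles in $\operatorname{Re}s<0$, let
\[
\langle f,f'\rangle=\frac1{2\pi}\int_\R\tr\big(f(\ii\omega)^*f'(\ii\omega)\big)\,d\omega,\qquad\|f\|^2=\langle f,f\rangle.
\]
This is a real inner product. By Cauchy's formula, $\langle(s+\xi)^{-1},f\rangle=f(\xi)$ for scalar $f$ and $\xi>0$.

Let $\varrho=L^{-31}$. We use a set $\calX$ of $K+D$ nodes,
\[
\xi_k=L^{-2}\varrho\,(1+1/L)^{-k}\quad(1\le k\le K),\qquad\zeta_i=\varrho\,(1+i/D)\quad(1\le i\le D).
\]
The smallest node satisfies $\xi_K\ge L^{-33}2^{-G/2}$. The $\xi_k$ carry the information. The $\zeta_i$ define a filter that suppresses large $|s|$:
\[
\varphi(s)=\prod_{i=1}^D\frac{\zeta_i}{s+\zeta_i},\qquad f_\alpha(s)=\varphi(s)\sum_{k=1}^K\frac{a_{\alpha,k}}{s+\xi_k}.
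\]
The next lemma shows that $\calO(L)$ bits of precision resolve all $K$ nodes. This is where the sharpness of the rank bound $\log(1/\gap)\log(1/\eps)$ enters.

\begin{lemma}\label{lem:signal}
If $y\in\mathbb Z^K$ is nonzero, then $f=\varphi\sum_ky_k/(s+\xi_k)$ satisfies $\|f\|\ge2^{-8L}$.
\end{lemma}
\begin{proof}
Let $y_k\neq0$. The poles of $f$ are simple and lie in $-\calX$, and the residue $R$ at $-\xi_k$ satisfies $|R|\ge1$. Define
\[
\beta(s)=\frac1{s+\xi_k}\prod_{\xi\in\calX\setminus\{\xi_k\}}\frac{s-\xi}{s+\xi}.
\]
Then $\|\beta\|=(2\xi_k)^{-1/2}$ and $\langle f,\beta\rangle=R\beta(\xi_k)$. Since $2\xi_k\le1$, the Cauchy--Schwarz inequality gives
\[
\|f\|\ge\prod_{\xi\in\calX\setminus\{\xi_k\}}\frac{|\xi_k-\xi|}{\xi_k+\xi}.
\]
The nodes $\zeta_i$ contribute at least $(1-2L^{-2})^D\ge1/2$. With $h=\ln(1+1/L)\ge1/(L+1)$, the negative natural logarithm of the remaining product is at most
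\[
2\sum_{l\ge1}\ln\coth\frac{lh}2\le\frac2h\int_0^\infty\ln\coth\frac x2\,dx=\frac{\pi^2}{2h}\le5(L+1).
\]
The claim follows because $e^5<2^8$.
\end{proof}

\subsection{Transmission along a path}

Let $\ell=(3m+1)\binom w2(K+D)$, so that $\ell\le L^6$. We use $\ell$ cells, divided into \emph{segments} of $K+D$ consecutive cells, one for each $\alpha$. The segments of each variable $j$ are placed next to each other. Let $p_\alpha$ be the first cell of segment $\alpha$, and let
\[
B_0=\tridiag(-1,2,-1)\in\R^{\ell\times\ell},\qquad\psi_\alpha(s)=e_1^T(B_0+sI)^{-1}e_{p_\alpha}.
\]
We have $B_0\succeq\ell^{-2}I$ and $\psi_\alpha(0)=1-p_\alpha/(\ell+1)$. For $|s|\le12\varrho$, the resolvent identity gives $|\psi_\alpha(s)-\psi_\alpha(0)|\le2|s|\ell^4\le1/(4\ell)$. Therefore
\begin{equation}\label{eq:psi}
\frac1{4\ell}\le|\psi_\alpha(s)|\le2\quad(|s|\le12\varrho),\qquad|\psi_\alpha(s)|\le\ell^2\quad(\operatorname{Re}s\ge0).
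\end{equation}

A perturbation at cell $p_\alpha$ is seen from cell $1$ with the factor $\psi_\alpha^2$. We compensate for this factor in advance. Let
\[
h_\alpha(s)=\sum_{\xi\in\calX}\frac{R_{\alpha,\xi}}{s+\xi}
\]
be the sum of the principal parts of $f_\alpha/\psi_\alpha^2$ at the points of $-\calX$, and let $d_\alpha(s)=h_\alpha(s)-h_\alpha(s+1)$.

\begin{lemma}\label{lem:transmit}
We have $|R_{\alpha,\xi}|\le2^{\calO(L)}$. With $\vartheta=5^L2^{-D}\le2^{-10.5L}$, we also have
\[
\|\psi_\alpha^2d_\alpha-f_\alpha\|\le L^{\calO(1)}\vartheta,\qquad|d_\alpha(s)|\le L^{\calO(1)}\vartheta\quad\text{for real }s\ge\ell^{-2}.
\]
\end{lemma}
\begin{proof}
We have $\varphi(-\xi_k)\le2$. The residue of $\varphi$ at $-\zeta_i$ has modulus at most $(2D)^{D-1}/((i-1)!\,(D-i)!)\le2^{\calO(D)}$. Together with~\eqref{eq:psi}, this bounds $R_{\alpha,\xi}$.

For $|s|\ge6\varrho$, each factor of $\varphi$ has modulus at most $1/2$, so $|f_\alpha(s)|\le L^{\calO(1)}\vartheta/|s|$. For $|s|\ge12\varrho$, the residue theorem and~\eqref{eq:psi} give
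\[
|h_\alpha(s)|=\bigg|\frac1{2\pi\ii}\oint_{|t|=6\varrho}\frac{f_\alpha(t)}{\psi_\alpha(t)^2}\,\frac{dt}{s-t}\bigg|\le\frac{L^{\calO(1)}\vartheta}{|s|}.
\]
This proves the bound on $d_\alpha$. It also bounds $h_\alpha(s+1)$ on the whole imaginary axis, and $\psi_\alpha^2h_\alpha-f_\alpha$ on the part of the axis with $|s|\ge12\varrho$. In the disc $|s|\le12\varrho$, the function $\psi_\alpha^2h_\alpha-f_\alpha$ is analytic, so the maximum principle bounds it by $L^{\calO(1)}\vartheta$. Altogether, $|\psi_\alpha^2d_\alpha-f_\alpha|\le L^{\calO(1)}\vartheta/(1+|s|)$ on the imaginary axis.
\end{proof}

\subsection{Construction of the spin model}

Choose a rational $\kappa=2^{-\calO(L)}$ such that all $\kappa|R_{\alpha,\xi}|\le1/(2|\calX|)$. The functions
\[
\sigma_\alpha^\pm(s)=\frac1{|\calX|}\sum_{\xi\in\calX}\frac1{s+\xi}\pm\kappa h_\alpha(s)
\]
then have positive residues. By the classical inverse spectral theorem for Jacobi matrices~\cite{dBG},
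\[
\sigma_\alpha^\pm(s)=(\mu_\alpha^\pm)^2\,e_1^T(T_\alpha^\pm+sI)^{-1}e_1
\]
for a symmetric tridiagonal $T_\alpha^\pm$ of order $K+D$ with spectrum $\calX$, where $(\mu_\alpha^\pm)^2\le3/2$. This passage from geometrically spaced poles to a chain is the one used in Wilson's renormalization group~\cite{Wilson}. The diagonal and squared off-diagonal entries of $T_\alpha^\pm$ are given by determinants of rational moments, so they can be computed exactly in polynomial time.

Put one spin $x_p$ into each cell, and define a symmetric matrix $J(x)$ from the following parts.
\begin{itemize}
\item The matrix $B=B_0\otimes I_w$, with $w$ sites in each cell.
\item For each segment $\alpha$, the two chains $T_\alpha^\pm$, with their $i$th sites in the $i$th cell of the segment. To the diagonal entry of $T_\alpha^\pm$ in cell $p$ we add $(1\mp x_p)/2$.
\item A coupling $\tau\mu_\alpha^\pm c_\alpha$ between $B$ and the first site of $T_\alpha^\pm$, where $c_\alpha=e_{p_\alpha}\otimes(e_u+e_v)$.
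\end{itemize}
With $Z=e_1\otimes I_w$, padded with zero rows where needed, set
\[
H(x)=\begin{bmatrix}-J(x)&tZZ^T\\tZZ^T&J(-x)\end{bmatrix},\qquad
\Phi(x)=\tr_-(H(x))-2\ell\sum_p x_px_{p+1}.
\]
The sum runs over adjacent cells that belong to the same variable $j$. The small parameters $\tau,t>0$ are fixed below.

This model has width $2w+6$ and $\Lambda=\calO(\ell)$. If $\tau,t\le\xi_K/20$, then $J(x)\succeq\frac34\xi_KI$ for all $x$, and the hypothesis of Lemma~\ref{lem:spin} holds with $g=\xi_K/2$. Since $G\ge100\log L$, the resulting instance has gap at least $L^{-40}2^{-G/2}\ge2^{-G}$.

The function $\Phi$ is concave in each spin, so it has a minimizer with all $x_p=\pm1$. Flipping one spin changes $\tr_-(H(x))$ by at most $4$. If the spins of a variable disagree, aligning them lowers the second term of $\Phi$ by at least $4\ell$. It therefore suffices to consider configurations in which all spins of variable $j$ equal some $z_j=\pm1$. We write $J(z)$, $H(z)$ and $\Phi(z)$ for these.

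\begin{lemma}\label{lem:energy}
One can choose $\tau,t=2^{-\calO(L)}$ and a number $\Phi_0$ such that $(\Phi(z)-\Phi_0)/(t^2\tau^4\kappa^2)$ is at most $2^{-18L}$ if $z$ solves~\eqref{eq:packed}, and at least $2^{-17L}$ otherwise. The number $\Phi_0$ can be computed to $\calO(L)$ bits in time $2^{\calO(L)}$.
\end{lemma}
\begin{proof}
\emph{Expansion in $t$.} Let $\Gamma_z(s)=Z^T(J(z)+sI)^{-1}Z$. Applying Lemma~\ref{lem:pert} to the off-diagonal blocks of $H(z)$ gives
\begin{equation}\label{eq:t}
\tr_-(H(z))=-\tr J(z)-t^2\langle\Gamma_z,\Gamma_{-z}\rangle+\calO(t^32^{\calO(L)}).
\end{equation}
The trace of $J(z)$ does not depend on $z$, because exactly one chain in each segment is shifted by $I$.

\emph{Expansion in $\tau$.} Eliminating the chains gives $\Gamma_z=Z^T(B+sI-\tau^2\Sigma_z)^{-1}Z$, where
\[
\Sigma_z(s)=\sum_\alpha\big(\sigma_\alpha^{z_j}(s)+\sigma_\alpha^{-z_j}(s+1)\big)c_\alpha c_\alpha^T=\Sigma(s)+\kappa\Delta_z(s),\qquad
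\Delta_z=\sum_\alpha z_jd_\alpha c_\alpha c_\alpha^T,
\]
and $\Sigma$ does not depend on $z$. Let $X=(B+sI-\tau^2\Sigma)^{-1}$ and $\Gamma_i^\tau=Z^TX(\Delta_zX)^iZ$, so that $\Gamma_z=\sum_{i\ge0}(\tau^2\kappa)^i\Gamma_i^\tau$. On the imaginary axis, $\Sigma$ and $\Delta_z$ are bounded by $2^{\calO(L)}$, and $\|(B+sI)^{-1}\|_2\le2\ell^2/(1+|s|)$. For sufficiently small $\tau$, the series therefore converges in the norm $\|\cdot\|$ with ratio $\tau^22^{\calO(L)}$. For the same reason, each $\Gamma_i^\tau$ with $i\le2$ is within $\tau^22^{\calO(L)}$ of its value $\Gamma_i^0$ at $\tau=0$. Replacing $z$ by $-z$ multiplies $\Gamma_i^\tau$ by $(-1)^i$. Hence
\begin{equation}\label{eq:tau}
\langle\Gamma_z,\Gamma_{-z}\rangle=\|\Gamma_0^\tau\|^2-\tau^4\kappa^2Q(z)+\calO(\tau^62^{\calO(L)}),\qquad
Q(z)=\|\Gamma_1^0\|^2-2\langle\Gamma_0^0,\Gamma_2^0\rangle.
\end{equation}
The term $\|\Gamma_0^\tau\|^2$ does not depend on $z$, and quadrature computes it to $\calO(L)$ bits in time $2^{\calO(L)}$. Let $\Phi_0$ be the sum of $-\tr J(z)-t^2\|\Gamma_0^\tau\|^2$ and the constant value of $-2\ell\sum x_px_{p+1}$.

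\emph{The second term of $Q$.} If $(\lambda,q)$ runs over the orthonormal eigenpairs of $B$, then
\[
\langle\Gamma_0^0,\Gamma_2^0\rangle=\sum_{(\lambda,q)} q^TZ\,\Gamma_2^0(\lambda)\,Z^Tq.
\]
All $\lambda$ are at least $\ell^{-2}$, and $\Gamma_2^0$ contains two factors $\Delta_z$. Lemma~\ref{lem:transmit} thus gives $|\langle\Gamma_0^0,\Gamma_2^0\rangle|\le L^{\calO(1)}\vartheta^2\le2^{-20L}$.

\emph{The first term of $Q$.} Since $Z^T(B+sI)^{-1}c_\alpha=\psi_\alpha(s)(e_u+e_v)$, we have
\[
\Gamma_1^0=\sum_{u<v}\gamma_{uv}\,(e_u+e_v)(e_u+e_v)^T,\qquad\gamma_{uv}=\sum_jz_j\psi_{(j,u,v)}^2d_{(j,u,v)}.
\]
The function $\gamma_{uv}$ is the $(u,v)$ entry of $\Gamma_1^0$. By Lemma~\ref{lem:transmit},
\[
\Big\|\gamma_{uv}-\varphi\sum_k\frac{y_{uvk}(z)}{s+\xi_k}\Big\|\le2^{-10L}.
\]
If $z$ solves~\eqref{eq:packed}, then $\|\Gamma_1^0\|\le w^22^{-10L}$, and so $Q(z)\le2^{-19L}$. Otherwise, Lemma~\ref{lem:signal} gives $\|\Gamma_1^0\|\ge2^{-8L}-2^{-10L}$, and so $Q(z)\ge2^{-16L-1}$.

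Finally, choose first $\tau$ and then $t$, both $2^{-\calO(L)}$, so that the remainders in~\eqref{eq:t} and~\eqref{eq:tau} together contribute at most $2^{-19L}t^2\tau^4\kappa^2$ to $\Phi(z)$.
\end{proof}

\subsection{The lower bound}

We call an integer function $G(n)$ \emph{regular} if it is nondecreasing, is computable in time polynomial in $n$, and satisfies $G(n^2)\le3G(n)$ for large $n$.

\begin{theorem}\label{thm:lower}
Assume ETH. There is an absolute constant $c>0$ with the following property. Let $b\ge20$ be fixed, and let $G(n)$ be regular with $100\log\log n\le G(n)\le\log n$ for large $n$. Then no deterministic algorithm approximates $E_*$ within $1/n$ in time
\[
\calO\big(2^{\,c\,b^2G(n)\log^2n}\big)
\]
on all $b$-banded instances that have nonnegative $W_{ij}$, entries of $\calO(\log n)$ bits, and gap at least $2^{-G(n)}$. The same holds if the rank of $P$ is prescribed to be $n/2$.
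\end{theorem}
\begin{proof}
Take $w=\lfloor b/4\rfloor-3$. Then $2(2w+6)\le b$ and $\binom w2=\Omega(b^2)$. By Lemmas~\ref{lem:spin} and~\ref{lem:energy}, there is an absolute integer $C\ge1$ such that the construction produces, in time $2^{\calO(L)}$, an instance of order $n=2^{CL}$ on which accuracy $1/n$ decides~\eqref{eq:sat}. We use it with $G=\min\{G(n),L\}$. For large $L$ this value is at least $100\log L$, and the instance has gap at least $2^{-G(n)}$. Also $G(n)\le CG$.

Given a large $m$, choose the least $L$ for which the capacity $\binom w2\lfloor GL/4\rfloor L$ is at least $m$. By regularity, the capacity grows by at most an absolute factor from $L-1$ to $L$. Hence $b^2G(n)\log^2n\le C'm$ for an absolute constant $C'$, and $L=o(m)$. An algorithm as in the statement would decide~\eqref{eq:sat} in time $\calO(2^{cC'm})+2^{o(m)}$. This contradicts ETH if $c<c_0/C'$. The last claim holds because the instances have a minimizer of rank $n/2$.
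\end{proof}

The choice $G(n)=\lfloor\log n\rfloor$ shows that the exponent in Theorem~\ref{thm:upper}(a) is optimal. The other choices show the same for part (b) in the stated range of gaps.

\section{A superpolynomial lower bound for constant gaps}\label{sec:insulator}

If the gap is constant, the induced interaction decays exponentially, and only $\calO(\log n)$ spins are felt across a cut. Binary spins then carry too little information. We use real spins instead, each holding many bits, and let short gapped chains copy an arbitrary fixed number of them past one another.

\subsection{Prescribed interactions from a gapped chain}

Fix $k$ and let $N_0=k2^k$. Let $Y\in\R^{N_0\times N_0}$ be the bidiagonal Cholesky factor with $YY^T=\tridiag(-1,3,-1)$, and let
\[
H_k=\begin{bmatrix}0&Y\\Y^T&0\end{bmatrix}.
\]
Its eigenvalues have modulus in $[1,\sqrt5]$, half of them are negative, and the diagonal entries of $\Pi_{<0}(H_k)$ equal $1/2$. The leading block of $(H_k+\ii\omega I)^{-1}$ is $-\ii\omega(YY^T+\omega^2I)^{-1}$. For small $v\in\R^{N_0}$, Lemma~\ref{lem:pert} therefore gives
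\begin{equation}\label{eq:medium}
\tr_-\big(H_k+\diag(v,0)\big)=\tr_-(H_k)+\frac12\sum_pv_p+v^T\chi v+\calO(N_0\|v\|_\infty^3),
\end{equation}
where
\[
\chi_{pq}=-\frac1{4\pi}\int_\R\omega^2\big[(YY^T+\omega^2I)^{-1}\big]_{pq}^2\,d\omega.
\]
By the residue theorem, these are algebraic numbers. Divide $\{1,\dots,N_0\}$ into $k$ consecutive \emph{stretches} of length $2^k$.

\begin{lemma}\label{lem:medium}
For any rational numbers $q_{ij}$, $1\le i<j\le k$, there are vectors $f_1,\dots,f_k$ with real algebraic entries such that $f_j$ is supported in the $j$th stretch and $f_i^T\chi f_j=q_{ij}$ for all $i<j$.
\end{lemma}
\begin{proof}
Substitute $2\cosh\theta=3+\omega^2$ with $\theta>0$. For $p\le q$, the explicit inverse of a tridiagonal Toeplitz matrix gives
\[
\chi_{pq}=-\int\sinh^2(p\theta)\,\sinh^2\big((N_0+1-q)\theta\big)\,d\mu(\theta),
\]
where $\mu$ has a positive density on a half-line and does not depend on $p,q$.

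A nontrivial combination of $a$ functions $\sinh^2(p\theta)$ with distinct $p>0$ is an exponential sum with at most $2a+1$ terms. It thus has at most $2a$ real zeros, counted with multiplicity. It is even and has a multiple zero at $0$, so it has at most $a-1$ positive zeros. Hence $\det[\sinh^2(p_i\theta_l)]_{i,l=1}^a$ is nonzero, and of constant sign, for $0<\theta_1<\dots<\theta_a$. By the integral form of the Cauchy--Binet formula~\cite{Karlin}, a minor of $\chi$ whose row indices all precede its column indices is, up to sign, the integral of a product of two such determinants. Every such minor is therefore nonzero.

We now choose nonzero vectors $f_j$ inductively, supported on the first $2^j$ positions of stretch $j$. The earlier vectors use only $2^j-2$ positions. The submatrix of $\chi$ with these rows and the $2^j$ new columns has full row rank and a nontrivial kernel. The earlier vectors are linearly independent, since they are nonzero and have disjoint supports. So the equations $f_i^T\chi f_j=q_{ij}$, $i<j$, have a nonzero algebraic solution.
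\end{proof}

\subsection{A banded least squares problem}

Fix $K$, let $m$ be large in terms of $K$, and put $L=\lceil(3m+1)/K\rceil$ and $\eta=2^{-3L}$. We consider vectors $y$ whose coordinates are designated as \emph{real} or \emph{binary}. For $\delta>0$, we call $y$ \emph{admissible} if its binary coordinates equal $\pm\delta$.

\begin{lemma}\label{lem:ls}
From a system~\eqref{eq:sat} one can construct a quadratic form $q(y)$ in $4mL$ groups of $K+3$ variables. It couples only equal or adjacent groups, and its coefficients come from a fixed finite set of rationals. For every $\delta>0$, the following hold.
\begin{itemize}
\item If~\eqref{eq:sat} is solvable, some admissible $y$ has $q(y)=0$ and $\|y\|_\infty\le\delta$.
\item Otherwise, $q(y)\ge\eta\|y\|_2^2$ for all admissible $y$.
\end{itemize}
\end{lemma}
\begin{proof}
Distribute the $z_j$ over $K$ registers of $L$ bits. Group $t$, for $1\le t\le T=4mL$, consists of real variables $r_{1,t},\dots,r_{K,t},s_t,a_t$ and one binary variable $\beta_t$. The groups form $4m$ runs of length $L$, one for each occurrence of a variable in an equation, in the order of the equations. We impose the following linear relations.
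\begin{itemize}
\item The registers are copied: $r_{i,t}=r_{i,t-1}$. For a register that never occurs, we use $r_{i,t}=0$ instead.
\item Each run spells out the register $i$ that contains its variable. We require $s_t=(s_{t-1}+\beta_t)/2$, with $s_{t-1}$ replaced by $0$ at the start of the run, and $s_t=r_{i,t}$ at its end.
\item Each equation is checked. We require $a_t=a_{t-1}\pm\beta_t/4$ at the position of the variable within its run, with the sign from~\eqref{eq:sat}, and $a_t=a_{t-1}$ elsewhere. Here $a_{t-1}$ is replaced by $0$ at the start of an equation, and $a_t=0$ is required at its end.
\end{itemize}
Let $q$ be the sum of the squared residuals. The first claim is immediate.

For the second, let $\zeta$ be the largest modulus of a residual. Each real variable is within $(T+3)\zeta$ of the value, of modulus at most $\delta$, that the $\beta_t$ determine for it. For $r_{i,t}$, this holds for the value spelled out by any run of register $i$. Different bit strings spell out values at least $2^{1-L}\delta$ apart, and a violated equation gives an accumulated value of modulus at least $\delta/2$. If $(T+3)\zeta<2^{-L}\delta$, all runs of each register therefore agree, and they solve~\eqref{eq:sat}. In the unsolvable case we conclude that $\|y\|_\infty\le2^{L+1}(T+3)\zeta$. Since $q(y)\ge\zeta^2$ and the number of variables is polynomial in $L$, the claim follows.
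\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:insulator}
Assume ETH. There is an absolute constant $g_0>0$ such that no deterministic polynomial-time algorithm approximates $E_*$ within $1/n$ on all $12$-banded instances that have nonnegative $W_{ij}$, entries of $\calO(\log n)$ bits, and gap at least $g_0$. The same holds if the rank of $P$ is prescribed to be $n/2$.
\end{theorem}
\begin{proof}
Fix $K$, let $k=2(K+3)$, and take $q$ from Lemma~\ref{lem:ls} with $\delta=\eta^2$. Below, $C_K$ denotes constants that depend only on $K$. Give each variable of $q$ a stretch of $2^k$ cells, with one spin per cell. The number $\ell$ of cells is polynomial in $L$. Put $\hat x_p=\delta x_p$ in the stretches of binary variables and $\hat x_p=x_p$ in the others. Let $\hat y$ be the vector that equals $y_j$ on stretch $j$.

\emph{Reproducing $q$.} Call two adjacent groups a \emph{window}, and assign each off-diagonal coefficient of $q$ to one window containing both its variables. For each window, apply Lemma~\ref{lem:medium} to its assigned coefficients, and let $v=(f_1+\dots+f_k)\circ\hat x$ on its cells. Only finitely many coefficient patterns occur, so the $f_j$ come from a finite set that depends only on $K$. For $\hat x=\hat y$, the sum of $v^T\chi v$ over the windows agrees with $q(y)$ up to multiples of the $y_j^2$. We correct these by a form $q_1(\hat x)$ consisting of one term $\hat x_p\hat x_{p+1}$, with a suitable coefficient, in each stretch. The quadratic form
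\[
\tilde q(\hat x)=q_1(\hat x)+\sum_{\text{windows}}v^T\chi v
\]
has norm at most $C_K$ and satisfies $\tilde q(\hat y)=q(y)$.

\emph{Keeping the copies equal.} Let $U(x)$ be the sum, over adjacent cells in the same stretch, of
\[
\delta^2(1-x_px_{p+1})\quad\text{(binary)},\qquad
2-\sqrt{1-x_p^2}-\sqrt{1-x_{p+1}^2}-x_px_{p+1}\quad\text{(real)}.
\]
Both expressions are at least $\frac12(\hat x_p-\hat x_{p+1})^2$, and the first is also at least $(\delta-|\hat x_p|)^2$. For $x_p=x_{p+1}$, the second equals $(1-\sqrt{1-x_p^2})^2\le x_p^4$. Define $\Psi(x)=\tilde q(\hat x)+\eta^{-2}U(x)$.

If~\eqref{eq:sat} is solvable, then $\min\Psi\le\eta^{-2}\ell\delta^4\le\eta^5/4$. Suppose that it is not. Given $x$, take the first entry of $\hat x$ in each stretch, and round it to $\pm\delta$ in the binary case. This gives an admissible $y$ for which $e=\|\hat x-\hat y\|_2$ satisfies $e^2\le C_KU(x)$. For large $L$,
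\[
\Psi(x)\ge\eta\|y\|_2^2-C_K(\|y\|_2\,e+e^2)+\frac{e^2}{C_K\eta^2}\ge\frac\eta2\|y\|_2^2\ge\frac{\eta^5}2.
\]

\emph{The spin model.} Let $\gamma=\eta^6$. For each window, lay a copy of $H_k+\gamma\diag(v,0)$ along its cells, with two sites per cell. Let $H(x)$ be the direct sum of these matrices, and let
\[
\Phi(x)=\gamma^2\big(q_1(\hat x)+\eta^{-2}U(x)\big)-\frac\gamma2\sum_{\text{windows}}\sum_pv_p+\tr_-(H(x)).
\]
Up to a constant, this has the form~\eqref{eq:spin}. By~\eqref{eq:medium}, it equals a computable constant plus $\gamma^2\Psi(x)$, with an error of at most $C_K\ell\gamma^3\le\gamma^2\eta^5/16$. The solvable and unsolvable cases are thus separated by at least $\eta^{17}/8$.

Each cell lies in at most two windows, so the width is $6$. All coefficients other than the entries of $Y$ tend to zero as $L\to\infty$. For large $L$, Lemma~\ref{lem:spin} therefore applies with $g=1/2$ and an absolute constant $\Lambda$. It gives a $12$-banded instance of order $n=2^{52L}$, with gap at least an absolute constant $g_0$, on which accuracy $1/n$ decides~\eqref{eq:sat}.

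A polynomial-time algorithm would now decide~\eqref{eq:sat} in time $\calO(2^{C''m/K})$, with $C''$ independent of $K$. For $K>C''/c_0$ this contradicts ETH.
\end{proof}

\section{Conclusion}

Rational approximation governs not only the storage of one spectral projector of a banded matrix, but also the cost of finding the self-consistent projector of least energy. Under ETH, for fixed bandwidth $b\ge20$ and accuracy $1/n$, the logarithm of this cost is of order $b^2\log(1/\gap)\log^2n$ for gaps between $1/n$ and $(\log n)^{-100}$. Smaller gaps do not increase it further.

These are worst-case results, and Algorithm~\ref{alg:dp} is not meant to compete with practical iterations. Several questions remain open. For constant gaps, our bounds do not match: the running time is superpolynomial under ETH and at most $n^{\calO(b^2\log n)}$. Our lower bounds do not cover very small bandwidths, in particular tridiagonal $A$ and $W$. Finally, we have treated only interactions of finite range, not the unscreened Coulomb interaction.

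\begin{thebibliography}{99}
\small
\bibitem{AAI} D.~Aharonov, I.~Arad, and S.~Irani. Efficient algorithm for approximating one-dimensional ground states. \emph{Phys. Rev. A}, 82:012315, 2010.
\bibitem{AGIK} D.~Aharonov, D.~Gottesman, S.~Irani, and J.~Kempe. The power of quantum systems on a line. \emph{Comm. Math. Phys.}, 287, 2009.
\bibitem{Bach} V.~Bach. Error bound for the Hartree--Fock energy of atoms and molecules. \emph{Comm. Math. Phys.}, 147, 1992.
\bibitem{BBR} M.~Benzi, P.~Boito, and N.~Razouk. Decay properties of spectral projectors with applications to electronic structure. \emph{SIAM Rev.}, 55, 2013.
\bibitem{dBG} C.~de~Boor and G.~H. Golub. The numerically stable reconstruction of a Jacobi matrix from spectral data. \emph{Linear Algebra Appl.}, 21, 1978.
\bibitem{BG} S.~Bravyi and D.~Gosset. Complexity of quantum impurity problems. \emph{Comm. Math. Phys.}, 356, 2017.
\bibitem{Goedecker} S.~Goedecker. Linear scaling electronic structure methods. \emph{Rev. Mod. Phys.}, 71, 1999.
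\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.}, 63, 2001.
\bibitem{Karlin} S.~Karlin. \emph{Total Positivity}. Stanford University Press, 1968.
\bibitem{KKR} J.~Kempe, A.~Kitaev, and O.~Regev. The complexity of the local Hamiltonian problem. \emph{SIAM J. Comput.}, 35, 2006.
\bibitem{KS} D.~Kressner and A.~\v{S}u\v{s}njara. Fast computation of spectral projectors of banded matrices. arXiv:1608.01164, 2016.
\bibitem{Kvaal} S.~Kvaal, U.~Ekstr\"om, A.~M. Teale, and T.~Helgaker. Differentiable but exact formulation of density-functional theory. \emph{J. Chem. Phys.}, 140, 2014.
\bibitem{LVV} Z.~Landau, U.~Vazirani, and T.~Vidick. A polynomial time algorithm for the ground state of one-dimensional gapped local Hamiltonians. \emph{Nature Phys.}, 11, 2015.
\bibitem{Lieb} E.~H. Lieb. Variational principle for many-fermion systems. \emph{Phys. Rev. Lett.}, 46, 1981.
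\bibitem{MB} A.~Meiburg and B.~Bauer. Linear-time generalized Hartree--Fock algorithm for quasi-one-dimensional systems. arXiv:2112.02088, 2021.
\bibitem{Meurant} G.~Meurant. A review on the inverse of symmetric tridiagonal and block tridiagonal matrices. \emph{SIAM J. Matrix Anal. Appl.}, 13, 1992.
\bibitem{Newman} D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11, 1964.
\bibitem{OIWF} B.~O'Gorman, S.~Irani, J.~Whitfield, and B.~Fefferman. Electronic structure in a fixed basis is QMA-complete. arXiv:2103.08215, 2021.
\bibitem{RK} M.~A. Ruderman and C.~Kittel. Indirect exchange coupling of nuclear magnetic moments by conduction electrons. \emph{Phys. Rev.}, 96, 1954.
\bibitem{Schaefer} T.~J. Schaefer. The complexity of satisfiability problems. In \emph{Proc. 10th ACM STOC}, 1978.
\bibitem{SC} N.~Schuch and J.~I. Cirac. Matrix product state and mean-field solutions for one-dimensional systems can be found efficiently. \emph{Phys. Rev. A}, 82:012314, 2010.
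\bibitem{SV} N.~Schuch and F.~Verstraete. Computational complexity of interacting electrons and fundamental limitations of density functional theory. \emph{Nature Phys.}, 5, 2009. See the appendix of arXiv:0712.0483.
\bibitem{White} S.~R. White. Hartree--Fock density-matrix renormalization group for very long chains. arXiv:2609.16587, 2026.
\bibitem{WZ} J.~D. Whitfield and Z.~Zimbor\'as. On the NP-completeness of the Hartree--Fock method for translationally invariant systems. arXiv:1408.3459, 2014.
\bibitem{Wilson} K.~G. Wilson. The renormalization group: Critical phenomena and the Kondo problem. \emph{Rev. Mod. Phys.}, 47, 1975.
\end{thebibliography}

\end{document}
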